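# Universal Online Learning with Symmetries: Memory Is All You Need, or Nothing Is

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Cosson and Hanneke [1] showed that, for unbounded losses and unrestricted targets, memorization learns whenever learning is possible, and that only processes with finitely many values are learnable. We determine what happens when the target is known to be invariant or equivariant. The results cover every Borel symmetry that acts linearly on finite-dimensional labels. We first characterize the learnable processes, which can now include i.i.d. processes that never return to an orbit. We then prove a trichotomy, governed by the orbits of labelled examples $(x,y)$ with $y\ne0$. If countably many invariant Borel sets separate these orbits, memorization is optimistically universal. Otherwise no rule is. A single rule still handles all learnable stationary processes exactly when the obstruction does not involve orbits with unbounded labels. In the remaining case, every rule has average loss tending to infinity under some i.i.d. process, while another rule makes at most two mistakes on every target under that process. This already happens for the targets satisfying $f(2x)=2f(x)$ and $f(3x)=3f(x)$.

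## 1 Introduction

**Online learning with unbounded losses.** A learner receives inputs from a stochastic process $\mathbb X=(X_t)_{t\ge1}$. At time $t$ it predicts $Y_t=f(X_t)$ for an unknown target $f$, and then observes $Y_t$. A process is *learnable* if some rule has vanishing average loss for every target. Following Hanneke [2], a rule is *optimistically universal* if it succeeds under every learnable process. Such a rule must match competitors that know the law of the inputs.

When all measurable targets are allowed, such rules exist. For bounded losses, a capped nearest neighbor rule is one [3]. For unbounded losses, plain memorization is one, because the learnable processes are just those that take finitely many values [1]. Any richer theory of unbounded losses therefore needs prior knowledge about the target.

**Prior knowledge.** One option is to limit the size of the labels, as in the empirical integrability condition of Blanchard and Jaillet [4]. Another is to restrict the class of targets. Hanneke and Wang [5] study optimistic universality for binary concept classes, with a wider notion of realizability than ours. Tsir Cohen, Hanneke and Kontorovich [6] characterize the compactly parametrized classes that can be learned with an unbounded metric loss under *all* realizable i.i.d. distributions.

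We study symmetry, a standard form of prior knowledge [7, 8] that places no limit on the size of the labels. Topological obstructions to exploiting a symmetry continuously are known even for compact groups [9]. Our question is about what any measurable rule can achieve.

Symmetry does enlarge the family of learnable processes. Suppose that $f(x+q)=f(x)$ for all rational $q$, so that $f$ respects the Vitali relation, which appears in [1] in an unsuccessful attempt to build a partition. Under i.i.d. uniform inputs no two points are ever equivalent, so memory is useless. Yet $f$ is constant almost everywhere, and repeating the first label makes no further mistake.

**Question.** *For which symmetries is memorization still optimistically universal? When it is not, can another rule take its place?*

**Summary of contributions.** We answer both questions. A *symmetry* of a standard Borel space $\mathcal X$ consists of a Borel equivalence relation $E$ and Borel matrices $\alpha(x',x)\in\mathbb R^{d\times d}$, defined for $xEx'$, such that
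$$\alpha(x'',x')\,\alpha(x',x)=\alpha(x'',x).$$
The class $\mathcal H$ of *targets* consists of all Borel maps $f:\mathcal X\to\mathbb R^d$ with
$$f(x')=\alpha(x',x)f(x)\qquad\text{whenever } xEx'.$$
Invariance is the case $\alpha=\mathrm{Id}$. Equivariance under a locally compact group is another case (Section 5). The loss is $\|y-y'\|^p$ for a fixed $p\ge1$, and $\mathrm{SUOL}(\mathcal H)$ denotes the family of learnable processes.

The *memorization rule* predicts $\alpha(X_t,X_s)Y_s$ if $X_sEX_t$ for some $s<t$, and predicts $0$ otherwise. The two conditions compared in [1] have the following analogues.

**Condition $\mathrm{FMV}(\mathcal H)$.** *For all targets $h_1,h_2,\dots$ with pairwise disjoint supports $\{h_k\neq0\}$, the process almost surely visits finitely many of these supports.*

**Condition $\mathrm{FS}(\mathcal H)$.** *For every target $f$, the process almost surely visits finitely many $E$-classes in $\{f\ne0\}$.*

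**Theorem 1.** *$\mathrm{SUOL}(\mathcal H)=\mathrm{FMV}(\mathcal H)$. Under each such process, some rule almost surely makes finitely many mistakes on every target.*

To state the main results, let
$$W=\{(x,v): v\ne0,\ \alpha(x,x)v=v\}$$
be the set of admissible examples with nonzero label. Write $(x,v)\sim(x',v')$ if $xEx'$ and $v'=\alpha(x',x)v$. Let $W_\infty$ be the union of the $\sim$-classes on which the label is unbounded. An equivalence relation is *smooth* if its classes are the nonempty fibers of a Borel map into $\mathcal C=\{0,1\}^{\mathbb N}$. Such a map is called a *complete invariant*.

**Theorem 2.** *For every symmetry, the following are equivalent.*

*(a) Some rule is optimistically universal.*

*(b) Memorization is optimistically universal.*

*(c) $\mathrm{FMV}(\mathcal H)=\mathrm{FS}(\mathcal H)$.*

*(d) The relation $\sim$ is smooth on $W$.*

When these statements fail, one may still hope to handle well-behaved processes. Let SMV be the family of processes that, for every countable Borel partition of $\mathcal X$, almost surely visit $o(T)$ cells by time $T$. It contains all stationary processes [2].

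**Theorem 3.** *For every symmetry, the following are equivalent.*

*(a) One rule is universally consistent under all i.i.d. processes in $\mathrm{SUOL}(\mathcal H)$.*

*(b) One rule is universally consistent under all processes in $\mathrm{SUOL}(\mathcal H)\cap\mathrm{SMV}$.*

*(c) The relation $\sim$ is smooth on every Borel subset of $W_\infty$.*

*If they fail, then for every rule there are an i.i.d. process and a target for which its average loss tends to $\infty$ almost surely. Under the same process, another rule almost surely makes at most two mistakes on every target.*

The last phenomenon is specific to unbounded losses, since for bounded losses the rule of [3] learns every target under every i.i.d. process. All three regimes occur, as the following examples show ($\beta$ is irrational).

| Symmetry | Optimistically universal rule | One rule for all learnable i.i.d. processes |
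|---|---|---|
| compact groups, algebraic actions | memorization | yes |
| $f(x+\beta)=2f(x)$ on $\mathbb R/\mathbb Z$ | memorization | yes |
| $f(x+\beta)=f(x)$ on $\mathbb R/\mathbb Z$ | none | yes |
| $f(2x)=2f(x)$, $f(3x)=3f(x)$ on $(0,\infty)$ | none | no |

The second and third rows have the same non-smooth relation $E$. The answer therefore depends on more than the orbits of the inputs.

**Outline of paper.** Section 2 fixes the setting and proves Theorem 1. Section 3 proves the positive parts of Theorems 2 and 3, and gives the lower bound for one model symmetry. Section 4 extends the lower bound to all symmetries. Section 5 treats group actions and two other protocols, Section 6 discusses bounded losses, and Section 7 concludes.

## 2 Background and Preliminaries

### 2.1 Formal setup

**Symmetries and targets.** The matrix $\alpha(x,x)$ is a projection onto a subspace $V_x$, and $\alpha(x',x)$ maps $V_x$ bijectively onto $V_{x'}$. Hence $\sim$ is a Borel equivalence relation on the Borel set $W$. A function on $\mathcal X$ is *invariant* if it is constant on $E$-classes, and a set is invariant if its indicator is. The support of a target is invariant. The class $\mathcal H$ is a vector space, and it is closed under gluing along countable partitions into invariant Borel sets.

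**Learning rules.** A rule computes its prediction $\hat Y_t$ as a Borel function of $X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t$ and a random seed $U$ independent of $\mathbb X$. Its average loss is
$$\mathcal L_T=\frac1T\sum_{t=1}^T\|\hat Y_t-Y_t\|^p .$$
The rule is *universally consistent* under $\mathbb X$ if $\mathcal L_T\to0$ almost surely for each $f\in\mathcal H$. We write $\mathbb X\in\mathrm{SUOL}(\mathcal H)$ if such a rule exists. A *mistake* is a time with $\hat Y_t\ne Y_t$.

**Results used.** For $a,a'\in\mathcal C$, write $aE_0a'$ if the two sequences differ in finitely many coordinates. We rely on three published theorems.

- **(A)** [1] Suppose that a process in a separable metric space almost surely visits finitely many cells of each countable Borel partition. Then it almost surely takes finitely many values.
- **(B)** [3] The rule 2C1NN, which copies the label of an earlier input chosen from the inputs alone, has $\mathcal L_T\to0$ almost surely for every $\mathbb X\in\mathrm{SMV}$ and every bounded Borel $f:\mathcal X\to\mathbb R^d$. Here $\mathcal X$ carries any separable metric that generates its Borel sets.
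- **(C)** [12] If a Borel equivalence relation $F$ on a Polish space $Z$ is not smooth, there is a continuous map $w:\mathcal C\to Z$ with $aE_0a'\iff w(a)Fw(a')$.

Statement (C) is the Harrington–Kechris–Louveau extension of the dichotomy of Glimm [10] and Effros [11]. The other facts from descriptive set theory that we invoke by name are in [13]. One standard consequence of them is used repeatedly.

**Lemma 4.** *Let $A,A'\subset\mathcal X$ be analytic, with no point of $A$ equivalent to a point of $A'$. Then some invariant Borel set contains $A$ and misses $A'$.*

**Proof.** The saturation $[A]$, that is, the union of the classes meeting $A$, is analytic and disjoint from $[A']$. Lusin's separation theorem gives a Borel set $A_1\supset[A]$ that misses $[A']$. Repeating the step gives Borel sets $A_{n+1}\supset[A_n]$ that miss $[A']$. Their union is invariant. ∎

### 2.2 Necessary condition for $\mathrm{SUOL}(\mathcal H)$

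The argument adapts Hanneke's lower bound [2].

**Proposition 5.** $\mathrm{SUOL}(\mathcal H)\subset\mathrm{FMV}(\mathcal H)$.

**Proof.** Let $h_1,h_2,\dots$ be targets with disjoint supports, and suppose that the event $\mathcal A$ that infinitely many supports are visited has positive probability. Let $\tau_k\le\infty$ be the first time at which $h_k(X_t)\neq0$. Choose $M_k>0$ such that
$$\mathbb P\Big(\tau_k<\infty,\ \big(M_k\|h_k(X_{\tau_k})\|/2\big)^p<\tau_k\Big)\le2^{-k}.$$
Draw independent fair bits $\xi_k$, independently of $(\mathbb X,U)$, and take the target $f_\xi=\sum_k\xi_kM_kh_k$.

Fix a rule and condition on $(\mathbb X,U)$. The prediction at time $\tau_k$ is determined by the bits $\xi_j$ with $\tau_j<\tau_k$. It is at distance at least $M_k\|h_k(X_{\tau_k})\|/2$ from one of the two possible labels. Given those earlier bits, that label is the true one with probability $1/2$. On $\mathcal A$, this almost surely happens for infinitely many $k$. By the Borel–Cantelli lemma, the loss at time $\tau_k$ is at least $\tau_k$ for all but finitely many of them.

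By Fubini's theorem, for almost every fixed $\xi$ we have $\limsup_T\mathcal L_T\ge1$ almost surely on $\mathcal A$. ∎

### 2.3 Sufficient condition for $\mathrm{SUOL}(\mathcal H)$

Fix a process and let $\mu=\sum_t2^{-t}\,\mathrm{Law}(X_t)$. A $\mu$-null set is almost surely never visited.

**Lemma 6.** *Let $\mathbb X\in\mathrm{FMV}(\mathcal H)$, let $f\in\mathcal H$, and let $\psi:\mathcal X\to\mathcal C$ be invariant and Borel. Then $\{\psi(X_t):f(X_t)\ne0\}$ is almost surely finite.*

**Proof.** Add an isolated point $*$ to $\mathcal C$. Let $\psi'=\psi$ on $\{f\neq0\}$ and $\psi'=*$ elsewhere. For a countable Borel partition $(C_k)$ of $\mathcal C\cup\{*\}$, the targets $f\cdot\mathbf 1[\psi'\in C_k]$ have disjoint supports. Hence $(\psi'(X_t))_t$ visits finitely many cells almost surely, and (A) applies. ∎

**Lemma 7.** *There is an invariant Borel map $\varphi:\mathcal X\to\mathcal C$, depending on $\mu$, with the following property. Let $\psi$ be a Borel map from a Borel set $B\subset\mathcal X$ to a standard Borel space, taking equal values at equivalent points of $B$. Then almost surely, for all $s,t$ with $X_s,X_t\in B$,*
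$$\varphi(X_s)=\varphi(X_t)\ \Longrightarrow\ \psi(X_s)=\psi(X_t).$$

**Proof.** The Borel sets are separable for the pseudometric $\mu(A\triangle A')$, so the invariant Borel sets contain a dense sequence $(I_n)$. Let $\varphi=(\mathbf 1_{I_n})_n$. Each invariant Borel set agrees almost everywhere with the limit superior of some sequence drawn from $(I_n)$. Its indicator is therefore almost everywhere a function of $\varphi$.

We may assume that $\psi$ takes values in $\mathcal C$. By Lemma 4, each coordinate of $\psi$ is the restriction to $B$ of such an indicator. ∎

**Proposition 8.** *If $\mathbb X\in\mathrm{FMV}(\mathcal H)$, some rule almost surely makes finitely many mistakes on every target.*

**Proof.** Choose $f_1,f_2,\dots$ dense in $\mathcal H$ for convergence in $\mu$-measure, and let
$$J(x)=\big\{j:\ f_j(x)\notin\mathrm{span}(f_i(x):i<j)\big\}.$$
This set has at most $d$ elements. It is a Borel function of $x$, and it is invariant because $\alpha(x',x)$ is injective on $V_x$. Call $(\varphi(x),J(x))$ the *signature* of $x$, and regard it as an element of $\mathcal C$.

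The rule predicts $0$ on a new signature. Otherwise, let $s<t$ be the first time with the same signature as $X_t$. The rule writes the orthogonal projection of $Y_s$ on the span of the $f_j(X_s)$ as $\sum_{j\in J(X_s)}\lambda_jf_j(X_s)$, and predicts $\sum_{j\in J(X_s)}\lambda_jf_j(X_t)$.

Let $f\in\mathcal H$. Some sequence drawn from $(f_j)$ converges to $f$ almost everywhere. Hence, on a Borel set of full measure,
$$f(x)=\sum_{j\in J(x)}\lambda_j(x)f_j(x)$$
with unique Borel coefficients. By uniqueness, the coefficients agree at equivalent points. By Lemma 7, they almost surely agree at any two times with the same signature. Mistakes thus occur only at the first appearance of a signature with $J\ne\emptyset$.

Finally, let $e(x)=f_{\min J(x)}(x)$ if $J(x)\neq\emptyset$, and $e(x)=0$ otherwise. This is a target with support $\{J\neq\emptyset\}$. By Lemma 6 applied to $e$, only finitely many such signatures appear. ∎

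Propositions 5 and 8 prove Theorem 1. The rule above depends on the process through $\varphi$ and $(f_j)$. The rest of the paper determines when this dependence can be removed.

## 3 Main Result

### 3.1 Rules that do not know the process

**Proof of (d)⇒(c)⇒(b)⇒(a) in Theorem 2.** The inclusion $\mathrm{FS}(\mathcal H)\subset\mathrm{FMV}(\mathcal H)$ always holds, as one sees by taking $f=\sum_kh_k$.

Assume (d), and let $\theta$ be a complete invariant on $W$. Let $\mathbb X\in\mathrm{FMV}(\mathcal H)$ and $f\in\mathcal H$. On $\{f\ne0\}$, the map $x\mapsto\theta(x,f(x))$ is a complete invariant for $E$. Extend it by a constant and apply Lemma 6. This shows that finitely many classes in $\{f\neq0\}$ are visited, which proves (c).

Memorization errs only at the first visit to a class in $\{f\ne0\}$. With Theorem 1, this shows that (c) implies (b). That (b) implies (a) is immediate. ∎

**Proof of (c)⇒(b)⇒(a) in Theorem 3.** Call $t$ *new* if $X_t$ is not equivalent to an earlier input. Let $(X'_t,Y'_t)=(X_t,Y_t)$ at new times and $(X'_t,Y'_t)=(X_1,Y_1)$ at other times. Our rule runs 2C1NN on this second stream and follows it at new times. At other times it follows memorization, which is then exact.

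Let $\mathbb X\in\mathrm{SUOL}(\mathcal H)\cap\mathrm{SMV}$ and $f\in\mathcal H$. We claim that
$$\sup_t\|Y'_t\|<\infty\quad\text{almost surely.}\tag{1}$$
Define the invariant function $m(x)=\sup\{\|f(x')\|:x'Ex\}\in[0,\infty]$. The sets $\{m>r\}$ are analytic, so $m$ is Borel on some Borel set $B$ with $\mu(B)=1$. By Lemma 6, $\varphi(X_t)$ takes finitely many values at the times when $f(X_t)\neq0$. By Lemma 7, so does $m(X_t)$. The labels are therefore bounded at the times when $m(X_t)<\infty$.

Now let $B_\infty=B\cap\{m=\infty\}$. The graph of $f$ over $B_\infty$ is a Borel subset of $W_\infty$, so by (c) it has a complete invariant $\theta$. Lemma 7, applied to $x\mapsto\theta(x,f(x))$ on $B_\infty$, shows that finitely many $E$-classes are visited in $B_\infty$. They contribute finitely many new times, and (1) follows.

By each time $T$, the process $\mathbb X'$ has visited a subset of the points visited by $\mathbb X$. Hence $\mathbb X'\in\mathrm{SMV}$. On the event $\sup_t\|Y'_t\|\le r$, the run of 2C1NN coincides with its run on the bounded function $f\cdot\mathbf 1[\|f\|\le r]$. Applying (B) for every integer $r$ proves (b). Since i.i.d. processes belong to SMV, (b) implies (a). ∎

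### 3.2 The lower bound for tail equivalence

We begin with the simplest non-smooth symmetry. The construction and its two lemmas are reused unchanged in Section 4.

**Proposition 9.** *If $\mathcal X=\mathcal C$, $E=E_0$, $d=1$ and $\alpha=1$, no rule is optimistically universal.*

The idea is to write infinitely many encrypted copies of the label into the input, and then to use the symmetry to erase those that past data could decrypt. The analysis combines the one-time pad [16] with a collision bound of the kind used in distribution testing [17].

**Proof.** Cut $\mathbb N$ into consecutive blocks, the $k$th of length $5k+1$. Write $a\in\mathcal C$ as $(u_k,b_k)_{k\ge1}$, with an *address* $u_k\in\{0,1\}^{5k}$ and a bit $b_k$. A *key* is a sequence $c=(c_k)$ of functions $c_k:\{0,1\}^{5k}\to\{0,1\}$. It defines the $E_0$-invariant Borel set
$$D_c=\{a:\ b_k\oplus c_k(u_k)=1\text{ for all large }k\}.$$
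Take the following objects, independent of each other and of the seed $U$:

- a key $c$ whose entries are independent fair bits;
- independent uniform addresses $u_{k,t}\in\{0,1\}^{5k}$, for $k,t\geq 1$;
- independent fair bits $B_t$;
- a sequence $(K_t)$ of positive integers, possibly random.

Let
$$S_t=\big(u_{k,t},\ B_t\oplus c_k(u_{k,t})\big)_{k\ge1},$$
and let $\tilde S_t$ be $S_t$ with its first $K_t$ blocks replaced by zeros. Then
$$\tilde S_t\,E_0\,S_t\qquad\text{and}\qquad\mathbf 1_{D_c}(\tilde S_t)=B_t.\tag{2}$$
Call $t$ *fresh* if $u_{k,t}\ne u_{k,s}$ for all $s<t$ and all $k>K_t$.

**Lemma 10.** *Fix any key. For every $E_0$-invariant Borel map $\psi:\mathcal C\to\mathcal C$ there are constants $z_0,z_1$ such that, almost surely, $\psi(\tilde S_t)=z_{B_t}$ for all $t$.*

**Lemma 11.** *(i) Almost surely there is a $k_0$ such that every $t$ with $K_t\ge k_0$ and $t\le4^{K_t}$ is fresh.*

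*(ii) Let $\hat B_t\in\{0,1\}$ be a Borel function of $U$, $(K_s,\tilde S_s)_{s\le t}$ and $(B_s)_{s<t}$. With the key random, condition on $U$, all $K_t$ and all addresses. Then the indicators $\mathbf 1[\hat B_t\ne B_t]$ at the fresh times are independent fair bits.*

Take $K_t=t$ and $X_t=\tilde S_t$. For each fixed key, Lemma 10 shows that the process almost surely visits at most two members of any sequence of disjoint invariant Borel sets. It is therefore learnable by Theorem 1. By (2), the target $\mathbf 1_{D_c}$ gives the labels $Y_t=B_t$.

Given a rule, let $\hat B_t$ be the bit nearest to $\hat Y_t$. By Lemma 11, all large times are fresh and the frequency of $\hat B_t\neq B_t$ tends to $1/2$. Hence $\liminf_T\mathcal L_T\ge2^{-p-1}$ almost surely. By Fubini's theorem, this holds for almost every fixed key. ∎

**Proof of Lemma 10.** Given the key and $B_t=b$, the blocks of $S_t$ are independent, and their law does not depend on $t$. Each coordinate of $\psi(S_t)=\psi(\tilde S_t)$ is a tail function of these blocks. Kolmogorov's zero–one law makes it almost surely constant. ∎

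**Proof of Lemma 11.** The probability that two of the addresses $u_{k,1},\dots,u_{k,4^k}$ coincide is at most $16^k2^{-5k}=2^{-k}$. Almost surely there is therefore no such coincidence for $k\geq k_0$, for some $k_0$. If $K_t\ge k_0$ and $t\le4^{K_t}$, then every $k>K_t$ satisfies $k\ge k_0$ and $t\le4^k$. This proves (i).

Under the conditioning in (ii), the set of fresh times is fixed. At a fresh time $t$, the key entries $c_k(u_{k,t})$ with $k>K_t$ have not been used in $S_1,\dots,S_{t-1}$. They are independent fair bits, independent of $\big((S_s,B_s)_{s<t},B_t\big)$. The same is then true of the bits $B_t\oplus c_k(u_{k,t})$ with $k>K_t$, and these bits determine $\tilde S_t$. Thus $B_t$ is fair given $(S_s,B_s)_{s<t}$ and $\tilde S_t$. These variables determine $\hat B_t$ and all earlier error indicators, which proves (ii). ∎

## 4 Extension to General Symmetries

Statement (C) places a copy of $E_0$ among the labelled examples. This is not yet enough, because inequivalent examples in the copy may have equivalent inputs and so contradict each other. The next lemma finds a copy that lies on the graph of a single target.

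**Lemma 12.** *Let $W'\subset W$ be a Borel set on which $\sim$ is not smooth. There are a Borel map $\pi:\mathcal C\to\mathcal X$, a target $h$ and a number $\delta>0$ such that, for all $a,a'\in\mathcal C$,*
$$aE_0a'\iff\pi(a)E\pi(a'),\qquad\big(\pi(a),h(\pi(a))\big)\in W',\qquad\|h(\pi(a))\|\ge\delta.$$

**Proof.** Give $W'$ a Polish topology with the same Borel sets in which the label is continuous. By (C), there is a continuous map $w=(x,v):\mathcal C\to W'$ with $aE_0a'\iff w(a)\sim w(a')$. By compactness, $\delta=\min_a\|v(a)\|>0$.

*Step 1: equivalent inputs are rare.* Write $aFa'$ if $x(a)Ex(a')$. This is a Borel equivalence relation containing $E_0$. On the $F$-class of a point $a_0$, consider the Borel map
$$a\mapsto\alpha\big(x(a_0),x(a)\big)v(a).$$
Its nonempty fibers are exactly $E_0$-classes, so they are countable. If this $F$-class were not meager, the topological zero–one law would make it comeager and make the map constant on a comeager set. This is impossible. Hence every $F$-class is meager, and $F$ is meager by the Kuratowski–Ulam theorem.

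*Step 2: thinning.* We use a standard Cantor construction (compare [14, Section 3.4]). Cover $F$ by closed nowhere dense sets $R_1\subset R_2\subset\cdots$ in $\mathcal C^2$. For a finite word $r$, let $N_r$ be the set of sequences that begin with $r$.

Choose inductively two words $s_n^0,s_n^1$ of equal positive length such that
$$\big(N_{rs_n^i}\times N_{r's_n^{1-i}}\big)\cap R_n=\emptyset$$
for $i\in\{0,1\}$ and all words $r,r'$ of length $\sum_{j<n}|s_j^0|$. There are finitely many requirements at stage $n$. Each can be met by extending the two words, and it stays met under further extension.

Let $\sigma(a)=s_1^{a_1}s_2^{a_2}\cdots$. If $aE_0a'$, then $\sigma(a)E_0\sigma(a')$. Otherwise $(\sigma(a),\sigma(a'))$ avoids infinitely many $R_n$, hence all of them, and so lies outside $F$. Thus $\pi=x\circ\sigma$ satisfies $aE_0a'\iff\pi(a)E\pi(a')$.

*Step 3: extension to a target.* Say that two examples in $W$ *conflict* if their inputs are $E$-equivalent but the examples are not $\sim$-equivalent. Call a set *coherent* if it contains no conflicting pair. By Step 2, the analytic set $w(\sigma(\mathcal C))$ is coherent.

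Every coherent analytic set $A$ is contained in a coherent Borel set. To see this, let $A^\#$ be the analytic set of examples that conflict with some member of $A$. By Lusin separation, some Borel set $A_1\supset A$ misses $A^\#$. Then $A$ misses $A_1^\#$, so some Borel set $A_2\supset A$ misses $A_1^\#$. The set $A_1\cap A_2$ is coherent.

The $\sim$-saturation of a coherent Borel set is coherent and analytic. Start from $w(\sigma(\mathcal C))$ and alternate these two enlargements. The union $\Gamma$ of the resulting chain is Borel, coherent, and a union of $\sim$-classes. Coherence allows at most one label for each input. By the Lusin–Souslin theorem, $\Gamma$ is the graph of a Borel function on a Borel set, and this set is invariant. Extending the function by $0$ gives the target $h$. ∎

Both lower bounds use the following setting. Take $\pi,h,\delta$ from Lemma 12 and the random objects of Section 3.2. Let $\pi_k:\mathcal C\to\mathcal X$ be any Borel maps with $\pi_k(a)E\pi(a)$ for all $a$, and put
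$$X_t=\pi_{K_t}(\tilde S_t),\qquad Y_t=B_t\,h(X_t).\tag{3}$$

*The process is learnable for each fixed key.* If $\psi:\mathcal X\to\mathcal C$ is invariant and Borel, then $\psi(X_t)=\psi(\pi(\tilde S_t))$, and $\psi\circ\pi$ is $E_0$-invariant. By Lemma 10, $\psi(X_t)$ almost surely takes at most two values. This gives $\mathbb X\in\mathrm{FMV}(\mathcal H)$. Applied to the signature, it also shows that the rule of Proposition 8 makes at most two mistakes on every target.

*The labels come from a target for each fixed key.* By Lemma 4, some invariant Borel set $I_c$ contains $\pi(D_c)$ and misses $\pi(\mathcal C\setminus D_c)$. By (2), the target $f_c=h\mathbf 1_{I_c}$ satisfies $f_c(X_t)=Y_t$. The data (3) depend measurably on the key, so Fubini's theorem applies however the sets $I_c$ are chosen.

*A wrong guess of $B_t$ is costly.* Given a rule, let $\hat B_t=1$ if $\hat Y_t$ is closer to $h(X_t)$ than to $0$, and $\hat B_t=0$ otherwise. Lemma 11 applies to these guesses, and
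$$\hat B_t\ne B_t\ \Longrightarrow\ \|\hat Y_t-Y_t\|\ge\|h(X_t)\|/2.\tag{4}$$

**Proof of (a)⇒(d) in Theorem 2.** Suppose that $\sim$ is not smooth. Take $W'=W$, $K_t=t$ and $\pi_k=\pi$. For any rule, Lemma 11 and (4) give
$$\liminf_T\mathcal L_T\ge\tfrac12(\delta/2)^p\quad\text{almost surely}.$$
For almost every key, the rule therefore fails on the target $f_c$ under a learnable process. ∎

**Proof of (a)⇒(c) and of the last assertion in Theorem 3.** Suppose that $\sim$ is not smooth on a Borel set $W'\subset W_\infty$, and apply Lemma 12 to $W'$. Then $h$ is unbounded on the class of every $\pi(a)$. For each $k$, the Borel set
$$\big\{(a,x):\ xE\pi(a),\ (\|h(x)\|/2)^p\ge8^k\big\}$$
thus has a nonempty section over every $a$. By the Jankov–von Neumann theorem, it has a universally measurable selection.

Let $\lambda_k$ be the law of $S_1$ with its first $k$ blocks erased, the key being random. The selection is Borel outside a Borel $\lambda_k$-null set. Replace it by $\pi$ on that set, and call the resulting Borel map $\pi_k$.

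Take the $K_t$ i.i.d. with $\mathbb P(K_t=k)=2^{-k}$. For each fixed key, the process (3) is now i.i.d. With the key random, (4) gives, almost surely for all $t$,
$$\hat B_t\neq B_t\ \Longrightarrow\ \|\hat Y_t-Y_t\|^p\ge8^{K_t}.\tag{5}$$

Let $\mathcal T_k=\{t\le4^{k-1}:K_t=k\}$. Its size is binomial with mean $2^{k-2}$, so Chebyshev's inequality gives $\mathbb P(|\mathcal T_k|<2^{k-3})\le2^{4-k}$. By the Borel–Cantelli lemma and Lemma 11(i), almost surely for all large $k$, the set $\mathcal T_k$ consists of at least $2^{k-3}$ fresh times.

For such $k$, Lemma 11(ii) bounds the conditional probability that all guesses in $\mathcal T_k$ are correct by $2^{-2^{k-3}}$. These bounds are summable. Almost surely, $\mathcal T_k$ therefore contains a wrong guess for all large $k$. By (5), for all large $k$,
$$\mathcal L_T\ge8^k/4^k=2^k\qquad\text{whenever }4^{k-1}\le T\le4^k.$$
Hence $\mathcal L_T\to\infty$ almost surely, and this remains true for almost every fixed key. ∎

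## 5 Consequences on group actions, inductive and self-adaptive learning

**Group actions.** Let a second countable locally compact group $G$ act continuously on a Polish space $\mathcal X$, and let $\varrho:G\to GL_d(\mathbb R)$ be a continuous representation. The Borel maps with $f(gx)=\varrho(g)f(x)$ are the targets of a symmetry (Appendix A). Here $W$ consists of the pairs $(x,v)$ such that $v\neq0$ is fixed by the stabilizer of $x$. The $\sim$-classes are the orbits of the action $g(x,v)=(gx,\varrho(g)v)$. Recall that a set is *locally closed* if it is open in its closure.

**Corollary 13.** *An optimistically universal rule for equivariant targets exists if and only if every orbit in $W$ is locally closed in $W$, and memorization is then such a rule. One rule handles all learnable i.i.d. processes, or equivalently all learnable stationary processes, if and only if every orbit with unbounded labels is locally closed in $W$.*

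**Proof.** The invariant sets $W$ and $W_\infty$ are Polish, and $W_\infty$ is open in $W$ (Appendix A). A continuous action of $G$ on a Polish space is smooth if and only if its orbits are locally closed [10, 11]; see [15, Theorem 2.1.14]. Apply Theorems 2 and 3. ∎

We can now verify the table in the introduction.

- Orbits of compact groups are compact. Orbits of algebraic actions of real algebraic groups are locally closed [15, Theorem 3.1.3]. This covers the Euclidean and Lorentz groups acting on tuples of vectors, with tensor-valued labels.
- For $f(x+\beta)=2f(x)$, the orbits $\{(x+n\beta,2^nv)\}$ are closed in $W$.
- For $f(x+\beta)=f(x)$, each orbit is a countable dense subset of a circle, and $W_\infty=\emptyset$.
- For the scalings by $2$ and $3$, each orbit is a countable dense subset of a ray and has unbounded labels.

**Inductive and self-adaptive learning.** In these protocols [2], a rule receives only the first $n$ labels, and its long-run average loss after time $n$ must tend to $0$ almost surely as $n\to\infty$. An inductive rule fixes its predictor at time $n$. A self-adaptive rule may keep using the unlabelled inputs.

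**Corollary 14.** *In both protocols the learnable processes are $\mathrm{FMV}(\mathcal H)$, and Theorem 2 holds.*

**Proof.** Freeze the memory of the rule of Proposition 8 at time $n$. Once $n$ exceeds the last time at which a new signature with $J\ne\emptyset$ appears, all later predictions are exact. Under $\mathrm{FS}(\mathcal H)$, the same argument applies to memorization.

Conversely, for each $n$, the predictions made after time $n$ are those of an online rule. The lower bounds in Proposition 5 and Theorem 2 hold for almost every $\xi$ and almost every key, with constants that do not depend on the rule. One $\xi$, or one key, therefore works for all $n$ at once. ∎

## 6 Discussion on bounded losses

The lower bound in Theorem 2 uses only bounded labels. It therefore also determines when the theorem of [3] extends to invariant classification.

**Theorem 15.** *Let $E$ be a Borel equivalence relation. For invariant Borel targets $f:\mathcal X\to\{0,1\}$ and the $0$–$1$ loss, an optimistically universal online rule exists if and only if $E$ is smooth.*

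**Proof.** Let $\theta$ be a complete invariant, and let $\mathbb X$ be learnable. Given a countable Borel partition $(C_k)$ of $\mathcal C$, label the sets $\theta^{-1}(C_k)$ by independent fair bits. The error indicators of any rule at first visits to these sets are independent and fair. By the strong law and Fubini's theorem, only $o(T)$ of the sets can be visited by time $T$. Thus $(\theta(X_t))_t\in\mathrm{SMV}$. By Lusin separation, every target is a Borel function of $\theta$. By (B), 2C1NN applied to $\theta(X_t)$ is optimistically universal.

If $E$ is not smooth, let $\pi$ be given by (C). Take $K_t=t$ and $X_t=\pi(\tilde S_t)$, and define $I_c$ as in Section 4. By Lemma 10, repeating the last label seen on the same side of $I_c$ makes at most two mistakes on every target. By Lemma 11, any fixed rule has error frequency $1/2$ on the target $\mathbf 1_{I_c}$, for almost every key. ∎

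It follows that no combinatorial dimension can decide optimistic universality for fixed Borel targets. Compare invariance under integer translations of $\mathbb R$ with invariance under rational translations. Both relations have continuum many classes, all countably infinite, so some bijection of $\mathbb R$ carries one to the other. Under this bijection the two target classes have the same restrictions to every countable set, and in particular the same shattered sets and trees. The first class has an optimistically universal rule and the second has none, both for binary labels and for unbounded real labels.

## 7 Conclusion and Open Directions

Under a linear symmetry, every learnable process can be learned with finitely many mistakes by a rule that knows its law. If memorization cannot match these rules, then no single rule can. When the obstruction involves orbits with unbounded labels, the gap appears already for i.i.d. data: two mistakes against an average loss that tends to infinity.

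The proofs use two features of the setting. The labels are finite-dimensional, and each constraint links only two inputs. Constraints on several inputs, such as those defining discrete harmonic functions, can leave infinitely many degrees of freedom in one connected component.

**Open Problem.** *Let $\mathcal H$ be the set of Borel solutions of a Borel system of finite homogeneous linear equations, in which each input appears in countably many equations. For which systems does an optimistically universal rule exist?*

## A Group actions define symmetries

For compact $K\subset G$, the set $\{(x',x):x'\in Kx\}$ is closed. Every open subset of $G$ is $\sigma$-compact. Hence the orbit relation $E$ is Borel, and the closed set $\{g:gx=x'\}$ depends measurably on $(x',x)\in E$. The Kuratowski–Ryll-Nardzewski theorem gives Borel maps $g_n(x',x)$ that are dense in this set.

Let $V_x=\bigcap_n\ker\big(\varrho(g_n(x,x))-\mathrm{Id}\big)$ be the space of vectors fixed by the stabilizer of $x$. The orthogonal projection $P_x$ on $V_x$ is Borel in $x$, as the limit of the projections on the finite intersections. Put
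$$\alpha(x',x)=\varrho\big(g_1(x',x)\big)P_x .$$
Then $\alpha(gx,x)=\varrho(g)P_x$ for every $g$. Since $\varrho(g)V_x=V_{gx}$, the composition identity holds. The targets of this symmetry are exactly the equivariant Borel maps.

Write $G$ as an increasing union of compact sets $G_n$. The complement of $W$ in $\mathcal X\times\mathbb R^d$ is the union of $\{v=0\}$ and the closed sets
$$\big\{(x,v):\ gx=x\text{ and }\|\varrho(g)v-v\|\ge1/n\text{ for some }g\in G_n\big\}.$$
Thus $W$ is a $G_\delta$ set, and so it is Polish. The vectors with a bounded $\varrho(G)$-orbit form a linear subspace $L$. Therefore $W_\infty=W\setminus(\mathcal X\times L)$ is open in $W$, and it is Polish as well.
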